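# One Deletion Order Is Optimal up to Constants against Every Byzantine Minority

Claude

*Autonomous unpublished manuscript*

**Abstract**—A parameter server can resist Byzantine workers by deleting suspicious gradients one at a time and averaging the rest. FABA, due to Xia, Tao and Li, works this way. Its deletion order does not depend on the assumed number $f$ of attackers, so $f$ is easy to tune, but its error can grow with the square root of the dimension. We prove that this design need not lose more than a constant factor. Our first algorithm, CSOR, computes one order from the $n$ gradients alone, deterministically and in polynomial time. For every $f<n/2$, if at most $f$ workers are Byzantine, deleting exactly the first $f$ gradients leaves an average within Euclidean distance $8\sigma\sqrt{f/(n-2f)}$ of the honest mean. Here $\sigma^2$ is the largest eigenvalue of the honest covariance. No rule can improve this worst-case bound by more than the factor 8, even if it knows $f$ and $\sigma$. Our second algorithm, NROR, takes exponential time and works in every norm. For all $f<n/2$, its single order has error at most a constant times the resilience of the honest gradients, whatever their tails. CSOR carries its outlier scores over from one deletion to the next. If the scores are reset instead, we give an attack under which every honest worker is deleted before any Byzantine one.

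**Index Terms**—Byzantine Attacks, Distributed Learning, Outlier Removal, Trimmed Mean

## 1 Introduction

Large neural networks are usually trained by many workers, whose gradients are averaged by a parameter server. One faulty or malicious worker can move this average anywhere. Blanchard et al. proposed Krum as a defense [2], and Yin et al. analyzed the coordinate-wise median and trimmed mean [3].

Xia, Tao and Li objected that Krum and median rules discard too much honest information [1]. Their algorithm FABA repeatedly deletes the gradient farthest from the current mean. To resist $f$ attackers, it gives up exactly $f$ gradients and averages the others with equal weights. The value of $f$ only says where to stop, so it can be changed freely during training. FABA's error is controlled by the radius of the honest gradients [1], [4]. In dimension $d$, this radius can be $\sqrt d$ times their largest directional standard deviation $\sigma$.

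High-dimensional robust statistics removes this dependence on $d$ [5], [6]. Its main tool is the filter, which lowers weights or deletes points at random according to their projections on a top eigenvector [7], [8]. Prasad et al. studied a version that deletes one random point per step [9]. Zhu et al. extended the weighted filter to every Byzantine fraction $\alpha<1/2$, with error $O(\sigma\sqrt\alpha/(1-2\alpha))$ [10]. Allouah et al. obtained the same order without knowing $\sigma$, first with the exponential-time subset rule SMEA [12] and then with the weighted filter CAF [13]. Chen et al. reached the optimal order $\sigma\sqrt{\alpha/(1-2\alpha)}$ with a sum-of-squares program that takes $\alpha$ and $\sigma$ as inputs [11]. For independent heavy-tailed samples, Lugosi and Mendelson determined the optimal rate [19], and efficient estimators are studied in [20], [21], [22].

These methods give up the structure of FABA. The usual filter analysis allows as much honest as Byzantine mass to be removed, so it spends up to $2f$ on $f$ attackers. The subsets that SMEA chooses for different $f$ need not be nested. Practical defenses simply delete the highest scorers along a top eigenvector [15], [16], which the filter analysis does not cover. This leaves a basic question. *Can the gradients be put in one order such that, for every $f$, deleting the first $f$ is an optimal defense?*

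We show that they can, up to absolute constants. Our contributions are:

- We propose CSOR (Cumulative Score Outlier Removal), a deterministic polynomial-time ordering with no parameters. It has error at most $8\sigma\sqrt{f/(n-2f)}$ for all $f<n/2$ at once (Theorem 2). Near $f=n/2$ this improves the bounds of [10], [12], [13] by an unbounded factor. It matches [11] without a semidefinite program or knowledge of $\sigma$.
- We propose NROR (Nested Resilient Outlier Removal), an exponential-time ordering for an arbitrary norm. For all $f<n/2$, its error is at most a constant times the resilience of the honest gradients (Theorem 5). One order thus adapts to bounded radius, bounded variance and every other directional moment bound.
- We prove that deleting the highest scorer along the top eigenvector can fail wherever it is stopped (Theorem 1).

We know of no earlier deletion order with either guarantee, at any computational cost. Our ingredients have precedents. Spectral scores and median centering come from the filter [7]. Raising scores until one reaches a cap is the primal-dual method of Bar-Yehuda and Even [17]. Resilience is due to Steinhardt et al. [8], and merging solutions at geometric cost levels is a technique of incremental approximation [18].

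## 2 Problem Definition and Analysis

In this section, we define the problem and examine three attacks.

### 2.1 Problem Definition

The parameter server (PS) receives $g_1,\dots,g_n\in\mathbb R^d$. An unknown set $H$ of $m=n-b$ workers is honest. The other $b<n/2$ workers know the entire system and upload arbitrary vectors. Unless stated otherwise, we assume nothing about the honest gradients. In particular, the workers may hold different data distributions.

For a nonempty $S\subseteq[n]$, let
$$\mu_S=\frac1{|S|}\sum_{i\in S}g_i,\qquad M(S)=\sum_{i\in S}(g_i-\mu_S)(g_i-\mu_S)^{\top},$$
and let $\lambda(S)$ be the largest eigenvalue of $M(S)$. We write $\sigma^2=\lambda(H)/m$. Norms are Euclidean except in Section 4.

**Definition 1.** A *deletion order* is an ordering of the workers computed from $g_1,\dots,g_n$ alone. We write $S_f$ for the set left after deleting the first $f$ workers, and $A_f=\mu_{S_f}$ for the aggregation result.

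We want $A_f$ to be close to $\mu_H$ whenever $b\le f<n/2$. Put
$$\alpha=\frac fn,\qquad \kappa_f=\frac{f}{n-2f}.$$

**Definition 2.** The *resilience* of $H$ at level $f$, for $|H|\ge n-f$, is
$$R_f(H)=\max\{\|\mu_T-\mu_H\|:\ T\subseteq H,\ |T|\ge n-2f\}.$$

We will use one standard fact repeatedly.

**Lemma 1.** *If $P,P'\subseteq S$ are nonempty, then $\lambda(P)\le\lambda(S)$ and*
$$\|\mu_P-\mu_{P'}\|^2\le\lambda(S)\,\frac{|P\triangle P'|}{|P|\,|P'|}.$$
*In particular, $\|\mu_P-\mu_H\|^2\le\sigma^2(m-|P|)/|P|$ for nonempty $P\subseteq H$.*

*Proof.* We have $v^\top M(S)v=\min_c\sum_{i\in S}(\langle g_i,v\rangle-c)^2$, which is monotone in $S$. The vector $a=\mathbf 1_P/|P|-\mathbf 1_{P'}/|P'|$ has sum zero and squared norm $|P\triangle P'|/(|P||P'|)$. Hence $\mu_P-\mu_{P'}=\sum_{i\in S}a_i(g_i-\mu_S)$, and Cauchy–Schwarz gives the bound. □

### 2.2 Byzantine Cases

**The attackers imitate honest workers.** Let $n-2f$ workers upload $0$, let $f$ upload $1$ and let $f$ upload $-1$. Either nonzero group may be Byzantine. The honest mean is $\pm f/(n-f)$, and in both cases $\sigma^2=f(n-2f)/(n-f)^2$. So in one of the two cases, any rule has error at least
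$$\frac f{n-f}=\sigma\sqrt{\kappa_f}=R_f(H).\tag{1}$$
This is the known lower bound [14].

Resilience also limits what can be done near any given honest set. Suppose $|H|=n-f$, let $T$ attain $R_f(H)$, and let all attackers upload $\mu_T$. Then $T$ together with $|H\setminus T|$ attackers is another possible honest set, with mean $\mu_T$. Any output is at least $R_f(H)/2$ from one of the two means.

**The attackers stay inside the honest radius.** Let the honest gradients be split equally among $\pm e_1,\dots,\pm e_{d-1}$, so that $\sigma=1/\sqrt{d-1}$. Let $f\le n/10$ attackers upload $e_0/2$. While at most $f$ workers have been deleted, all of them honest, the mean has norm at most $1/6$. Every honest gradient is then farther from the mean than the attackers are. So FABA deletes $f$ honest workers and has error at least $\frac12\alpha\sigma\sqrt{d-1}$.

**The attackers frame honest workers.** The natural repair is to measure distance along the direction of largest variance. The *reset rule* takes a unit top eigenvector $v$ of $M(S)$, deletes a survivor maximizing $|\langle g_i,v\rangle-c|$, and repeats. Here $c$ is either $\langle\mu_S,v\rangle$ or the median of all $n$ projections. For even $n$, the median is the midpoint of the two middle values.

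**Theorem 1.** *Let $d\ge4$ be a power of two, let $f\ge64d^2$ be a multiple of $d$, and let $n=f+2q(d-1)$ for an integer $1\le q<f/10$. There is an input with $f$ Byzantine workers on which the reset rule deletes every honest worker before any Byzantine worker. Wherever it is stopped, its error is at least $\frac1{10}\alpha\sigma\sqrt{d-1}$.*

For example, $d\ge32$ and $q=2f/d$ give $\alpha\approx1/5$.

*Proof.* The honest gradients are $\pm(4+l/q)e_j$ for $1\le l\le q$ and $1\le j\le d-1$. Thus $\mu_H=0$ and $\sigma\le5/\sqrt{d-1}$. Take a $d\times d$ Hadamard matrix whose column $0$ is all ones. Multiply column $0$ by $1/2$ and each column $j\ge1$ by $\sqrt{1+8j/(df)}$. The attackers upload $f/d$ copies of each row.

We use induction. Suppose some honest worker remains, no attacker has been deleted, and deletions on each axis have been in order of nonincreasing magnitude. Let $N=|S|\ge f$ and $z=\sum_{i\in S}g_i$. Then $z_0=f/2$ and $|z_j|\le5$ for $j\ge1$. Also $M(S)=D-zz^\top/N$, where $D$ is diagonal, $D_0=f/4$, and
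$$D_j=f+8j/d+(\text{sum of squares of the honest values left on axis }j).$$

Let $D_*$ be the largest entry, at index $*$. Entries of axes with equally many honest survivors differ by at least $8/d$. An axis with more survivors has an entry larger by more than $16-8$. So axis $*$ has an honest survivor, and $D_*-D_j\ge8/d$ for $j\ne*$.

The top eigenvalue satisfies $\lambda\ge D_*-25/f$. Hence $\lambda-D_j\ge4/d$ for $j\ne*$, and $\lambda-D_0\ge f/2$. With $\theta=\langle\mu_S,v\rangle=\langle z,v\rangle/N$, the eigenvector equation gives
$$v_j=-\frac{z_j\theta}{\lambda-D_j}\quad(j\ne*),\qquad \Big(N+\sum_{j\ne*}\frac{z_j^2}{\lambda-D_j}\Big)\theta=z_*v_*.$$
It follows that $|\theta|\le5|v_*|/f$ and that $|v_j|<1/(10d)$ for all $j\ne*$. So $|v_*|>0.9$.

The projections on $v$ now have magnitude at most $0.5$ for honest workers off axis $*$. The magnitude is between $0.7$ and $1.2$ for attackers, and above $3.6$ for honest workers on axis $*$. The honest projections are symmetric about zero, and exactly half of the attackers project positively. So the median of all $n$ projections is $0$.

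For either choice of center we therefore have $|c|\le5|v_*|/f$. Distinct magnitudes on an axis differ by at least $1/q>10/f$. The rule thus deletes an honest survivor of largest magnitude on axis $*$, which completes the induction.

Coordinate $0$ of the survivors' mean is at least $f/(2n)$ while honest workers remain, and it is $1/2$ afterwards. Finally, $\alpha/2\ge\frac1{10}\alpha\sigma\sqrt{d-1}$. □

## 3 CSOR Algorithm Details

In this section, we describe CSOR and prove its guarantees.

### 3.1 Overview

In Theorem 1, each attacker deviates moderately in every examined direction, while some honest worker always deviates more. The reset rule forgets this evidence after every deletion. CSOR keeps it. Each worker has a score that only grows, and a worker is deleted when its score reaches one.

**Algorithm 1** CSOR (PS Side)

**Input:** The gradients $g_1,\dots,g_n$.

**Output:** A deletion order.

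1. Set $S_0=[n]$ and $s_i=0$ for all $i$. Repeat Steps 2–5 for $j=1,\dots,n$.
2. If $\lambda(S_{j-1})=0$, delete any survivor to obtain $S_j$, and skip Steps 3–5.
3. Let $v$ be a unit top eigenvector of $M(S_{j-1})$. Let $c$ be the median of $\langle g_1,v\rangle,\dots,\langle g_n,v\rangle$, including the deleted workers. Set $\tau_{ji}=(\langle g_i,v\rangle-c)^2$.
4. Let $\eta_j=\min\{(1-s_i)/\tau_{ji}: i\in S_{j-1},\ \tau_{ji}>0\}$. Add $\eta_j\tau_{ji}$ to $s_i$ for every $i\in S_{j-1}$.
5. Delete one worker attaining this minimum to obtain $S_j$.

We call $\tau_{ji}$ the *rate* of worker $i$ and write $\lambda_j=\lambda(S_j)$. The survivors' rates sum to at least $\lambda_{j-1}$, so Step 4 is well defined. No score ever exceeds one, and a worker deleted in Step 5 has score exactly one. Resetting all scores after each deletion would give the reset rule.

### 3.2 Convergence Guarantee

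We first bound the total rate of the honest workers.

**Lemma 2.** *Whenever Step 3 is executed,*
$$\sum_{i\in H}\tau_{ji}\le Q:=\frac{2m^2\sigma^2}{n-2b}.$$

*Proof.* Let $z_i=\langle g_i-\mu_H,v\rangle$ and $\tilde c=c-\langle\mu_H,v\rangle$. By symmetry, assume $\tilde c\ge0$. At least $n/2$ workers have $z_i\ge\tilde c$, so the set $P$ of honest ones among them has $|P|\ge n/2-b$. By Lemma 1,
$$\tilde c^2\le\|\mu_P-\mu_H\|^2\le\sigma^2\frac{m-|P|}{|P|}\le\frac{n\sigma^2}{n-2b}.$$
Since $\sum_Hz_i=0$, we get $\sum_H\tau_{ji}=\sum_Hz_i^2+m\tilde c^2\le Q$. □

The next lemma is the key step. It says that CSOR cannot both delete many honest workers and leave a large variance.

**Lemma 3.** *If $k$ of the first $j$ deleted workers are honest, then*
$$k\,\lambda_{j-1}\le(b+k)\,Q.\tag{2}$$

*Proof.* We may assume $\lambda_{j-1}>Q$. The sequence $\lambda_0,\lambda_1,\dots$ is nonincreasing, so all of the first $j$ deletions used Step 5. Let $E=\eta_1+\dots+\eta_j$.

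The $k$ deleted honest workers have score one, so Lemma 2 gives $k\le EQ$. In each of these steps, the surviving attackers have total rate at least $\lambda_{j-1}-Q$. The attackers' scores sum to at most $b$, so $E(\lambda_{j-1}-Q)\le b$. Together these give $k(\lambda_{j-1}-Q)\le bQ$. □

This explains why exactly $f$ deletions suffice. If $k$ of them hit honest workers, at most $k$ attackers survive. Their influence on the mean is governed by the product of $k$ and the remaining variance, which (2) bounds.

**Theorem 2.** *For every input, every $f<n/2$ and every $H$ with $|H|\ge n-f$, the order of CSOR satisfies*
$$\|A_f-\mu_H\|\le8\,\sigma\sqrt{\frac f{n-2f}}.$$
*For $f\le n/3$, the constant 8 can be replaced by 4.*

*Proof.* The case $f=0$ is trivial. Let $k$ be the number of honest workers among the first $f$ deleted. We consider two cases.

*Case 1: $k\le m/2$.* This always holds if $f\le n/3$. Let $T=S_f\cap H$. Then $|T|\ge m/2$, $|T|\ge n-2f$ and
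$$|S_f\setminus T|=b-(f-k)\le k.\tag{3}$$
By Lemmas 1 and 3,
$$\|A_f-\mu_T\|^2\le\frac{k\lambda_f}{(n-f)|T|}\le\frac{4fQ}{(n-f)m}=\frac{8f\sigma^2}{n-f}\cdot\frac{n-b}{n-2b}\le8\kappa_f\sigma^2.$$
The last step uses $b\le f$. Lemma 1 also gives $\|\mu_T-\mu_H\|^2\le\sigma^2k/|T|\le\kappa_f\sigma^2$. The claim follows because $\sqrt8+1<4$.

*Case 2: $k>m/2$.* The survivors may now contain very few honest workers, so we compare with an earlier step. Let $j\le f$ be the step that deletes the $\lceil m/2\rceil$-th honest worker, and let $T=S_{j-1}\cap H$. Then $|T|\ge m/2$. Since $b<m$, Lemma 3 gives $\lambda_{j-1}\le3Q$.

In this case $m<2f$, so $|S_f|>f>m/2$ and $\kappa_f>1$. Both $S_f$ and $T$ lie in $S_{j-1}$, so Lemma 1 gives
$$\|A_f-\mu_T\|^2\le3Q\Big(\frac1{|S_f|}+\frac1{|T|}\Big)\le\frac{24m\sigma^2}{n-2b}\le48\kappa_f\sigma^2.$$
Also $\|\mu_T-\mu_H\|^2\le\sigma^2\le\kappa_f\sigma^2$, and $\sqrt{48}+1<8$. □

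By (1), Theorem 2 is optimal up to its constant for every pair $(n,f)$.

The same order does better when the honest gradients are nearly isotropic and have light tails. Let $\lambda^+$ and $\lambda^-$ be the largest and smallest eigenvalues of $M(H)$, and define
$$\Delta=\lambda^+-\lambda^-,\qquad \Gamma=\max_{\|v\|=1}\ \max_{U\subseteq H,\,|U|\le f}\ \sum_{i\in U}\langle g_i-\mu_H,v\rangle^2.$$

**Theorem 3.** *For every input, every $1\le f\le n/4$ and every $H$ with $|H|\ge n-f$, the order of CSOR satisfies*
$$\|A_f-\mu_H\|\le\frac{14\sqrt{f\Gamma}+4\sqrt{f\Delta}}n.$$

*Proof.* Let $K$ be the set of honest workers among the first $f$ deleted, and let $k=|K|$. We first show that
$$k(\lambda_f-\lambda^+)\le10f\Gamma.\tag{4}$$
We may assume $\lambda_f>\lambda^++2\Gamma$, so all of the first $f$ deletions used Step 5.

Fix a step $j\le f$, and define $z_i$ and $\tilde c$ as in Lemma 2. At least $n/2-b\ge f$ honest workers have $|z_i|\ge|\tilde c|$, so $f\tilde c^2\le\Gamma$. Therefore $\sum_K\tau_{ji}\le2\Gamma+2f\tilde c^2\le4\Gamma$. Using $z_i^2\le2\tau_{ji}+2\tilde c^2$ for the attackers, we also have
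$$\lambda_f\le\lambda_{j-1}\le\sum_{i\in S_{j-1}}z_i^2\le\lambda^++2\Gamma+2\sum_{i\in S_{j-1}\setminus H}\tau_{ji}.$$
Let $E=\eta_1+\dots+\eta_f$. Summing scores as in Lemma 3 gives $k\le4\Gamma E$ and $E(\lambda_f-\lambda^+-2\Gamma)\le2f$. These imply (4).

Now write $A_f-\mu_H=ru$ with $r\ge0$ and $\|u\|=1$. Put $y_i=\langle g_i-\mu_H,u\rangle$ and $N=n-f$. Then
$$Z:=\sum_{S_f\setminus H}y_i^2=\sum_{S_f}y_i^2-\sum_Hy_i^2+\sum_Ky_i^2\le\lambda_f+Nr^2-\lambda^-+\Gamma.$$
By (4) and $k\le f\le N/3$, we get $kZ\le11f\Gamma+f\Delta+N^2r^2/3$. By (3) and Cauchy–Schwarz,
$$Nr=\sum_{S_f\setminus H}y_i-\sum_Ky_i\le\sqrt{kZ}+\sqrt{f\Gamma}\le(\sqrt{11}+1)\sqrt{f\Gamma}+\sqrt{f\Delta}+\frac{Nr}{\sqrt3}.$$
Rearranging and using $N\ge3n/4$ proves the theorem. □

Convergence of training follows by the standard descent argument.

**Theorem 4.** *Assume that (i) the cost $F$ has an $L$-Lipschitz gradient and is bounded below by $F_*$; (ii) in iteration $t$ the PS runs CSOR, chooses any $f_t$ with $b\le f_t<n/2$, and sets $w_{t+1}=w_t-\gamma A_{f_t}$, where $0<\gamma\le1/L$. Let $\mu_t$ and $\sigma_t$ be the values of $\mu_H$ and $\sigma$ in that iteration, and put*
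$$\xi_t=\|\mu_t-\nabla F(w_t)\|+8\sigma_t\sqrt{\kappa_{f_t}}.$$
*Then, under every attack and for every $T$,*
$$\sum_{t<T}\|\nabla F(w_t)\|^2\le\frac{2(F(w_0)-F_*)}\gamma+\sum_{t<T}\xi_t^2.$$
*In particular, $\nabla F(w_t)\to0$ if $\xi_t\le C\|\nabla F(w_t)\|$ for all $t$ and some constant $C<1$.*

*Proof.* Smoothness and $\gamma L\le1$ give
$$F(w_{t+1})\le F(w_t)-\tfrac\gamma2\|\nabla F(w_t)\|^2+\tfrac\gamma2\|A_{f_t}-\nabla F(w_t)\|^2.$$
The last norm is at most $\xi_t$ by Theorem 2. Summing proves the inequality. Under the last condition it gives $\sum_t\|\nabla F(w_t)\|^2<\infty$. □

### 3.3 Remarks

First, the guarantees are deterministic and hold for all $f$ at once. The PS may inspect the order before deciding where to cut it, and it needs no secret randomness.

Second, Lemma 3 limits the loss of honest information, which was the main concern of [1]. While $\lambda_{j-1}>Q$, at most $bQ/(\lambda_{j-1}-Q)$ of the first $j$ deletions are honest. If $\lambda_{j-1}>(b+1)Q$, none is.

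Third, overestimating the number of attackers also controls the survivors' covariance. If $f>b$, at least $f-b$ honest workers are deleted, and (2) gives $\lambda_f\le Qf/(f-b)$.

Finally, Theorems 2 and 3 do not cover every favorable case. If the honest radius is comparable to $\sigma$ and $\alpha$ is small, the bound for FABA in [4] can be smaller. The next section gives an order that adapts to this case as well.

## 4 NROR Algorithm Details

In this section, the gradients lie in any real vector space with a seminorm $\|\cdot\|$.

### 4.1 Overview

For each $f<n/2$, let $H_f$ be a set of $n-f$ workers that minimizes $R_f$. Write
$$\rho_f=R_f(H_f),\qquad c_f=\mu_{H_f}.$$
For a single $f$, the point $c_f$ is the resilience estimator of [8]. The difficulty is that the sets $H_f$ need not be nested. Moreover, $\rho_f$ can both rise and fall as $f$ grows, so no one direction of processing gives priority to the most demanding values of $f$.

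NROR handles the indices in increasing order of $\rho_f$, rounded to powers of four. Each new set is fitted between the sets already fixed. Indices with the same rounded value are handled together, using checkpoints that at least double.

**Algorithm 2** NROR (PS Side)

**Input:** The gradients $g_1,\dots,g_n$.

**Output:** Nested sets $S_f$ of size $n-f$ for $0\le f<n/2$, and hence a deletion order.

1. For $1\le f<n/2$, compute $H_f$ and $\rho_f$. Let $\theta_f$ be the smallest number $4^j$, $j\in\mathbb Z$, that is at least $\rho_f$. If $\rho_f=0$, let $\theta_f=0$.
2. Fix $S_0=[n]$ and $S_n=\emptyset$.
3. Take the distinct values $\theta$ of the $\theta_f$ in increasing order. For each pair of consecutive indices $p<r$ fixed before $\theta$ was reached, call $f$ *new* if $p<f<r$ and $\theta_f=\theta$. If there are new indices, perform Steps 4–6.
4. Let $f_1$ be the smallest new index. Let $f_{i+1}$ be the smallest new index that is at least $2f_i$, as long as one exists.
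5. List $S_p\setminus S_r$ in blocks. Block $i$ consists of the workers outside $H_{f_i}$ that are not yet listed. All remaining workers come last.
6. For every new $f$, fix $S_f$ by deleting the first $f-p$ listed workers from $S_p$.

The list has $r-p$ workers, so the fixed sets always remain nested and have the correct sizes.

### 4.2 Convergence Guarantee

We first compare the centers at different levels.

**Lemma 4.** *Let $1\le f\le f'<n/2$. Then*

*(a) every $U\subseteq H_f$ with $|U|\le f$ satisfies $\|\sum_{U}(g_i-c_f)\|\le n\rho_f$;*

*(b) $f\,\|c_f-c_{f'}\|\le n(\rho_f+\rho_{f'})$.*

*Proof.* Part (a) follows from
$$\Big\|\sum_U(g_i-c_f)\Big\|=|H_f\setminus U|\cdot\|\mu_{H_f\setminus U}-c_f\|\le|H_f\setminus U|\,\rho_f.\tag{5}$$

For (b), let $T=H_f\cap H_{f'}$. Since $|T|\ge n-f-f'\ge n-2f'$, we have $\|\mu_T-c_{f'}\|\le\rho_{f'}$. It remains to show that $f\|\mu_T-c_f\|\le n\rho_f$.

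Let $k=|H_f\setminus T|\le f'$. If $k\le f$, then $\|\mu_T-c_f\|\le\rho_f$ by definition. Otherwise, let $U$ be a uniformly random $f$-subset of $H_f\setminus T$. The expectation of $\sum_U(g_i-c_f)$ is $-(f/k)|T|(\mu_T-c_f)$. By (5) and convexity, its norm is at most $(n-2f)\rho_f$. Since $|T|>(n-2f)/2$ and $k<n/2$, we get $f\|\mu_T-c_f\|\le2k\rho_f\le n\rho_f$. □

Next we show that forcing the sets to be nested costs only a constant factor.

**Lemma 5.** *For every $1\le f<n/2$ and every $U\subseteq S_f$ with $|U|\le f$,*
$$\Big\|\sum_{U}(g_i-c_f)\Big\|\le20\,n\theta_f.$$

*Proof.* We use induction over the values of $\theta$. Let $f$ be new at value $\theta$, between $p$ and $r$. Apart from the endpoints $0$ and $n$, the indices $p$ and $r$ were fixed at values at most $\theta/4$.

Every other index used below has $\rho\le\theta$. So by Lemma 4(b), replacing a center $c_a$ by $c_f$ in a sum of at most $\min(a,f)$ terms changes it by at most $2n\theta$. Together with Lemma 4(a), this gives the following bound for each checkpoint $f_l\le f$:
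$$V\subseteq H_{f_l},\ |V|\le2f_l\quad\Longrightarrow\quad\Big\|\sum_V(g_i-c_f)\Big\|\le6n\theta.\tag{6}$$
Indeed, $V$ splits into two parts of size at most $f_l$, and each contributes at most $n\theta+2n\theta$.

Let $f_h$ be the largest checkpoint not exceeding $f$, so that $f<2f_h$. We divide $U$ into three parts.

- Let $U_1=U\cap S_r$. This is empty if $r=n$. Otherwise, the induction hypothesis for $r$ and a change of center bound its contribution by $5n\theta+2n\theta=7n\theta$.
- Let $U_2=(U\setminus S_r)\cap H_{f_h}$. It contributes at most $6n\theta$ by (6).
- Let $U_3$ be the rest of $U$. Its workers lie in the first $h$ blocks but were not deleted.

The first $h$ blocks contain at most $f_1+\dots+f_h$ workers, and the first $f-p$ listed workers were deleted. Since $f\ge f_h$,
$$|U_3|\le p+f_1+\dots+f_{h-1}.$$

If $h=1$, then $U_3$ is a subset of $S_p$ of size at most $p$. It is empty if $p=0$. Otherwise, it contributes at most $7n\theta$, by the induction hypothesis for $p$ and a change of center.

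If $h\ge2$, then $p<f_1$ and the doubling of the checkpoints give
$$p+f_1+\dots+f_{h-1}\le2f_{h-1}\le f.$$
So the first $h-1$ blocks were deleted completely. It follows that $U_3\subseteq H_{f_{h-1}}$ and $|U_3|\le2f_{h-1}$. By (6), it contributes at most $6n\theta$.

In both cases the total is at most $(7+6+7)n\theta=20n\theta$. □

**Theorem 5.** *For every seminorm, every input, every $f<n/2$ and every $H$ with $|H|\ge n-f$, the order of NROR satisfies*
$$\|A_f-\mu_H\|\le327\,R_f(H).$$

*Proof.* The case $f=0$ is trivial. For $f\ge1$,
$$(n-f)(A_f-c_f)=\sum_{S_f\setminus H_f}(g_i-c_f)-\sum_{H_f\setminus S_f}(g_i-c_f).$$
Both sums have at most $f$ terms. By Lemma 5, $\theta_f\le4\rho_f$ and Lemma 4(a), the right side has norm at most $81n\rho_f$. Hence $\|A_f-c_f\|\le162\rho_f$.

Since $|H\cap H_f|\ge n-2f$, comparing both means with $\mu_{H\cap H_f}$ gives $\|c_f-\mu_H\|\le\rho_f+R_f(H)$. Finally, any $H'\subseteq H$ of size $n-f$ satisfies $\rho_f\le R_f(H')\le2R_f(H)$ by the triangle inequality. The total error is at most $163\rho_f+R_f(H)\le327R_f(H)$. □

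In the Euclidean norm, Theorem 4 therefore holds for NROR with $8\sigma_t\sqrt{\kappa_{f_t}}$ replaced by $327R_{f_t}(H)$, evaluated on the gradients of iteration $t$.

### 4.3 Remarks

First, Theorem 5 gives many bounds for one order. Suppose $|H|=n-f$ and $q\ge1$. Suppose also that $\frac1m\sum_H|\ell(g_i-\mu_H)|^q\le\sigma_q^q$ for every linear functional $\ell$ of dual norm at most one. Hölder's inequality gives
$$R_f(H)\le\frac{\sigma_q\,\alpha^{1-1/q}}{1-2\alpha}.$$
For $q=2$, Lemma 1 improves this to $\sigma_2\sqrt{\kappa_f}$. If the honest gradients lie within $\epsilon$ of their mean, as assumed in [1], then $R_f(H)\le\alpha\epsilon/(1-2\alpha)$. NROR is given none of $q$, $\sigma_q$, $\epsilon$ and $f$.

Second, $g_i$ may be the whole gradient field of worker $i$. We then use the supremum of the Euclidean norm over a set of models on which all fields are bounded. This applies when each attacker is committed to a fixed loss, as with a mislabeled dataset. There is then one order of the workers for the entire training process. For every $f<n/2$, if $n-f$ honest workers have $\sigma\le\zeta$ at every model in the set, the survivors' average gradient is within $327\zeta\sqrt{\kappa_f}$ of theirs throughout the set. This is an existence statement, since the supremum may be hard to compute.

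## 5 Comparison

Our comparison is analytical. We report no experiments.

### 5.1 Algorithm Comparison

Table 1 lists the guarantees with $f=\alpha n$ attackers and honest radius $\epsilon$. Constant factors are omitted, as is the sampling error in [11].

| Rule | Error bound | Plain mean of $n-f$ gradients | One order for all $f$ | Polynomial time |
|---|---|---|---|---|
| FABA [1], [4] | $\epsilon/(1-2\alpha)$; also $\alpha\epsilon/(1-3\alpha)$ if $\alpha<1/3$ | yes | yes | yes |
| SMEA [12] | $\sigma\sqrt\alpha/(1-2\alpha)$ | yes | no | no |
| CAF [13] | $\sigma\sqrt\alpha/(1-2\alpha)$ | no | no | yes |
| Sum-of-squares [11], given $\sigma$ | $\sigma\sqrt{\alpha/(1-2\alpha)}$ | no | no | yes |
| CSOR | $\sigma\sqrt{\alpha/(1-2\alpha)}$ | yes | yes | yes |
| NROR | $R_f(H)$, in any norm | yes | yes | no |

TABLE 1: Published guarantees and ours.

We have not optimized our constants. CAF's explicit bound is smaller than that of Theorem 2 unless $\alpha$ is close to $1/2$.

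### 5.2 Statistical Rate Comparison

For independent samples, the order of CSOR also attains the known high-dimensional rates.

**Theorem 6.** *There are absolute constants $C_0\in\mathbb N$ and $C$ such that the order of CSOR has the following properties.*

*(a) Draw $n$ independent gradients from a distribution with mean $\mu$ and covariance $\Sigma$. Let an adversary inspect them and replace at most $k$, where $k\ge1$ is an integer and $f=C_0k\le n/3$. With probability at least $1-2e^{-k}$,*
$$\|A_f-\mu\|\le C\Big(\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{k\|\Sigma\|/n}\Big).$$

*(b) Let $1\le f\le n/4$, and let a fixed set of at least $n-f$ honest workers have independent $N(\mu,s^2I)$ gradients. With probability at least $1-\delta$,*
$$\|A_f-\mu\|\le Cs\Big(\alpha\sqrt{\log(1/\alpha)}+\sqrt{(d+\log(1/\delta))/n}\Big).$$

The proof is in the Appendix. The rates themselves are not new. Part (a) is the optimal rate of [19], which [20] attains efficiently by first averaging random buckets. Part (b) is the rate of the Gaussian filter [5], [7]. Here both are attained by plain averages along one deterministic order, computed without knowing the distribution, the confidence level or the attack level.

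### 5.3 Time Complexity Comparison

FABA computes its full order in $O(n^2d)$ operations. CSOR can form the Gram matrix of the gradients in $O(n^2d)$ operations and then work only with that matrix, because each eigenvector is a linear combination of gradients. Each deletion costs one symmetric eigenproblem of size at most $n$ and $O(n^2)$ further operations.

With the usual $O(n^3)$ count for an eigenproblem, the total is $O(n^2d+n^4)$. This matches the cost of FABA's full order when $d\ge n^2$. NROR uses $O(3^n)$ norm evaluations to find the sets $H_f$.

## 6 Conclusion

We asked whether one deletion order can be an optimal defense against every number of attackers, with exactly one deletion per attacker. Up to constants, it can for every Byzantine minority. CSOR attains the optimal dimension-free Euclidean bound in polynomial time, while the same rule with its scores reset can fail at every stopping point. NROR attains the resilience bound in every norm, in exponential time. We leave open the best constants, and whether the guarantee of Theorem 2 can be achieved in nearly linear time.

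## Appendix: Proof of Theorem 6

Below, $C$ denotes absolute constants that may change from line to line.

*Proof of (a).* We use a standard consequence of symmetrization, contraction and Talagrand's inequality [23, Chs. 11–12]. Let $y_1,\dots,y_n$ be i.i.d. vectors and let $\varepsilon_i$ be independent random signs. Let $\psi$ be 2-Lipschitz, with $\psi(0)=0$ and $|\psi|\le1$. Put $V=n\sup_{\|v\|=1}\mathbb E\,\psi(\langle y_1,v\rangle)^2$. With probability at least $1-e^{-k}$,
$$\sup_{\|v\|=1}\sum_i\big(\psi(\langle y_i,v\rangle)-\mathbb E\,\psi(\langle y_i,v\rangle)\big)\le C\Big(\mathbb E\Big\|\sum_i\varepsilon_iy_i\Big\|+\sqrt{kV}+k\Big).\tag{7}$$

If $\Sigma=0$, the claim follows directly from Theorem 2. Otherwise, let $X_i$ be the original samples, and set
$$B^2=\frac{n\|\Sigma\|}k+\frac{n\operatorname{tr}\Sigma}{k^2},\qquad y_i=\frac{X_i-\mu}B.$$
Then $\mathbb E\langle y_i,v\rangle^2\le k/n$ for unit $v$, and $\mathbb E\|\sum_i\varepsilon_iy_i\|\le k$.

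Let $\phi(z)=\max(-1,\min(1,z))$, so that $|\phi(z)-z|\le z^2$. For $\psi=\phi$ and for $\psi=\phi^2$, we have $|\mathbb E\psi|\le k/n$ and $V\le k$. By (7), there is an absolute integer $C_1$ such that, with probability at least $1-2e^{-k}$, all unit $v$ satisfy
$$\sum_i\phi(\langle y_i,v\rangle)\le C_1k,\qquad\sum_i\phi^2(\langle y_i,v\rangle)\le C_1k.\tag{8}$$

Assume (8). We pass from vectors to matrices by Gaussian rounding, as in [21]. Let $W\succeq0$ have trace at most one, and let $\xi\sim N(0,W)$. Since $\phi^2(az)\le\max(1,a^2)\phi^2(z)$, we have $\sum_i\mathbb E_\xi\,\phi^2(\langle y_i,\xi\rangle)\le2C_1k$. A standard normal variable has magnitude at least one with probability above $0.3$. Therefore
$$\sum_i\min(1,y_i^\top Wy_i)\le7C_1k.\tag{9}$$

For the analysis only, run Algorithm 1 on the $y_i$, with center $c=0$ and with $\sum_Sy_iy_i^\top$ in place of $M(S)$. Stop when this matrix vanishes or when $\sum_j\eta_j$ reaches one, shortening the last step if needed. Let $G$ be the set of survivors and let $W=\sum_j\eta_jv_jv_j^\top$, where $v_j$ is the direction used in step $j$.

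Each score is at most $\min(1,y_i^\top Wy_i)$, so by (9) the scores sum to at most $7C_1k$. Every deleted point has score one, and the total rate was always at least $\|\sum_Gy_iy_i^\top\|$. Hence
$$n-|G|\le7C_1k,\qquad\Big\|\sum_Gy_iy_i^\top\Big\|\le7C_1k.$$

Let $H$ be $G$ without the replaced samples, and take $C_0=7C_1+1$. Then $|H|\ge n-f$, and this set has $\sigma^2\le CkB^2/n$. For every unit $v$,
$$\sum_H\langle y_i,v\rangle\le\sum_{i=1}^n\phi(\langle y_i,v\rangle)+f+\sum_H\langle y_i,v\rangle^2\le Ck.$$
So $\|\mu_H-\mu\|\le CkB/n$. Theorem 2 applies to every set of at least $n-f$ workers, so it gives $\|A_f-\mu_H\|\le CkB/n$. Finally, $(kB/n)^2=k\|\Sigma\|/n+\operatorname{tr}\Sigma/n$. □

*Proof of (b).* Let $X$ be an $N\times d$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, all unit $v$ satisfy $\big|\|Xv\|-\sqrt N\big|\le\sqrt d+t$ [24, Cor. 5.35].

Put $D=d+\log(1/\delta)$. We apply this bound to the honest mean, to each of the at most $(en/f)^f$ honest subsets of size $f$, and to $M(H)$. The last is a Wishart matrix with $m-1$ degrees of freedom. With probability at least $1-\delta$,
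$$\|\mu_H-\mu\|\le Cs\sqrt{D/n},\qquad\Gamma\le Cs^2\big(f\log(en/f)+D\big),\qquad\Delta\le Cs^2\big(\sqrt{nD}+D\big).$$
Substitute these bounds in Theorem 3, and use $\sqrt\alpha\,(D/n)^{1/4}\le\alpha+\sqrt{D/n}$. □
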